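# WHEN A PRIOR CAN REPLACE REGULARIZATION IN LINEAR ILL-POSED INVERSE PROBLEMS: A SHARP NOISE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the recovery of an element $x$ of an infinite dimensional Hilbert space from $Kx+U_n$. The operator $K$ is known and injective, $U_n$ is gaussian with a known trace-class covariance $\Sigma_n$, and the sampling laws are mutually absolutely continuous. The shape of $\Sigma_n$ may change arbitrarily with $n$. We ask whether some prior, not depending on $n$, has an exact posterior that is consistent at every $x$.

Let $\sigma_n$ decrease to zero. We prove that such a prior exists for every noise sequence with $\|\Sigma_n\|=O(\sigma_n)$ if and only if $\sigma_n\log n\to0$. When this condition fails, there is one such sequence under which every prior is inconsistent outside a meagre set, while a Tikhonov regularized posterior is consistent everywhere. For gaussian priors no speed of decay guarantees consistency at every $x$, and neither does monotonicity of $\Sigma_n$.

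**Key words and phrases:** Baire category, gaussian priors, inverse problems, posterior consistency, regularized posterior, Tikhonov regularization.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real, separable, infinite dimensional Hilbert spaces. At stage $n$ we observe
$$\hat Y_n=Kx+U_n,\qquad U_n\sim\mathcal{GP}(0,\Sigma_n),\tag{1.1}$$
and we wish to recover $x\in\mathcal X$ as $\Sigma_n\to0$. The inverse of $K$ is unbounded. The classical remedy is regularization. The Bayesian remedy, which goes back to Franklin (1970), is to put a prior on $x$ and report the posterior.

Florens and Simoni (2012) argue that in infinite dimension the second remedy cannot do without the first. They observe that the posterior mean of a gaussian prior is discontinuous in the data. They then insert a Tikhonov term in the posterior, and point out that this term does not come from a prior. Their setting has two distinctive features: the prior is fixed, and $\Sigma_n$ is not tied to $K$, to the prior, or to its own earlier values.

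Discontinuity does not by itself imply inconsistency (see Proposition 1). It also says nothing about other priors. This leaves the underlying question open: is regularization necessary in (1.1), or could a better prior do its work?

The later literature gives sufficient conditions for contraction, mostly for noise of the form $\Sigma/n$ and for signals of a given smoothness. See Knapik, van der Vaart and van Zanten (2011), Agapiou, Larsson and Stuart (2013), Ray (2013), Knapik and Salomond (2018), Mathé (2019), and Gugushvili, van der Vaart and Yan (2020). Florens and Simoni (2016) let the prior shrink with $n$. In general models, Ritov, Bickel, Gamst and Kleijn (2014) pass from a good estimator to a good posterior, but only on a set of prior probability one. The theorems of Schwartz (1965) and Kleijn (2021) hold at a given parameter, and need tests whose power matches a lower bound on the marginal likelihood. Such a match is not generally available in (1.1), where the precision in some directions can be arbitrarily larger than in those used for testing.

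Our contribution is an exact answer in terms of the noise level. We assume that $K$ is injective and that the sampling laws are equivalent (Assumption 1). A prior may depend on $K$ and on the whole sequence $(\Sigma_n)$, but not on $n$.

1. If $\|\Sigma_n\|\log n\to0$, some prior is almost surely consistent at every $x$, whatever the shapes of the $\Sigma_n$ and the degree of ill-posedness (Theorems 1 and 3).
2. If $\sigma_n\downarrow0$ and $\sigma_n\log n\not\to0$, there is a noise sequence with $\operatorname{tr}\Sigma_n=O(\sigma_n)$ under which *every* prior is inconsistent outside a meagre set (Theorem 2). A regularized posterior is consistent at every $x$ in the same model.
3. For any prescribed speed of decay, there is a noise sequence under which every *gaussian* prior is inconsistent outside a meagre set. There is also a decreasing sequence $\Sigma_n\to0$ with this property (Theorem 4).

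Thus regularization can achieve what no fixed prior achieves, and $1/\log n$ is the noise level at which this becomes possible. The threshold concerns the worst shape of the noise; particular slow sequences do admit consistent priors. The prior of Theorem 1 serves to prove existence, and we claim no rate of contraction for it.

Section 2 describes the model. Section 3 constructs the prior, and Section 4 states the main results. The proofs are collected in Appendix A.

## 2. The Model

### 2.1 Sampling probability measure

We write $\mathcal R(\cdot)$ for the range of an operator. A covariance operator $\Sigma$ on $\mathcal Y$ is called *admissible* if it is injective, trace-class, and $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$.

**Assumption 1.** *$K$ is bounded and injective, and every $\Sigma_n$ is admissible.*

This assumption is maintained throughout. Let $P_n^x$ be the law of $\hat Y_n$ and $\mathbb E_n^x$ its expectation. By the Cameron–Martin theorem (Bogachev (1998), Section 2.4), the range inclusion holds exactly when the laws $P_n^x$, $x\in\mathcal X$, are equivalent. It makes the posterior unambiguous under every true value. An admissible $\Sigma$ exists if and only if $K$ is Hilbert–Schmidt, and it can then be chosen with $\Sigma^{-1/2}K$ compact.

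The operator $A_n=\Sigma_n^{-1/2}K$ is bounded, by the closed graph theorem. Put $T_n=A_n^*A_n$, $\langle x,z\rangle_n=\langle T_nx,z\rangle$ and $\|x\|_n=\|A_nx\|$. Then $\|x\|_n^2\ge\|Kx\|^2/\|\Sigma_n\|$. The likelihood is
$$L_n(z)=\frac{dP_n^z}{dP_n^0}=\exp\{\xi_n(z)-\tfrac12\|z\|_n^2\},\tag{2.1}$$
where, under $P_n^0$, $\xi_n$ is a centered gaussian process, linear in $z$, with covariance $\langle\cdot,\cdot\rangle_n$. A direct computation gives $\mathbb E_n^x[L_n(x)/L_n(z)]=e^{\|x-z\|_n^2}$. By the Cauchy–Schwarz inequality, every statistic $0\le\phi\le1$ therefore satisfies
$$(\mathbb E_n^x\phi)^2\le e^{\|x-z\|_n^2}\,\mathbb E_n^z\phi.\tag{2.2}$$

Our counterexamples add finitely many scalar measurements to a model with noise $\sigma\Sigma$. The next lemma shows that the result is again of the form (1.1).

**Lemma 1.** *Let $\Sigma$ be admissible, $A=\Sigma^{-1/2}K$, $\sigma>0$, and $M=\sum_{i\le r}y_i\otimes y_i$ with $y_i\in\mathcal Y$. Then $\Sigma'=\Sigma^{1/2}(\sigma^{-1}I+M)^{-1}\Sigma^{1/2}$ is admissible, $\Sigma'\le\sigma\Sigma$, and*
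$$\|\Sigma'^{-1/2}Kx\|^2=\sigma^{-1}\|Ax\|^2+\sum_{i\le r}\langle A^*y_i,x\rangle^2 .$$

### 2.2 Prior specification and consistency

A prior is a Borel probability measure $\mu$ on $\mathcal X$. Its posterior is $\mu_n(dz)\propto L_n(z)\mu(dz)$. We use the notion of consistency of Diaconis and Freedman (1986), which is also the one adopted by Florens and Simoni.

**Definition 1.** *The prior $\mu$ is consistent at $x$ if $\mu_n\{z:\|z-x\|>\varepsilon\}\to0$ in $P_n^x$-probability for every $\varepsilon>0$. The set of such $x$ is denoted by $\mathcal C(\mu)$.*

The same definition applies to any sequence of data-dependent distributions. A set is *meagre* if it is a countable union of nowhere dense sets.

### 2.3 The gaussian posterior and its regularization

Let $\mu=\mathcal{GP}(x_0,\Omega_0)$ and put
$$V_n=\Omega_0^{1/2}(I+\Omega_0^{1/2}T_n\Omega_0^{1/2})^{-1}\Omega_0^{1/2},\qquad R_n=I-V_nT_n=(I+\Omega_0T_n)^{-1}.\tag{2.3}$$
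The posterior is gaussian with covariance $V_n$. Under $P_n^x$ its mean is gaussian, with expectation $x-R_n(x-x_0)$ and covariance $V_nT_nV_n\le V_n$; see Knapik, van der Vaart and van Zanten (2011, Proposition 3.1).

The *regularized posterior* of Florens and Simoni is the gaussian measure with mean $x_0+\Gamma_n(\hat Y_n-Kx_0)$ and covariance $\Omega_0-\Gamma_nK\Omega_0$, where
$$\Gamma_n=\Omega_0K^*(\alpha_nI+\Sigma_n+K\Omega_0K^*)^{-1}.$$
We record two routine facts for comparison. The second is a variant of their consistency theorem.

**Proposition 1.** *Let $\Omega_0$ be injective and $\operatorname{tr}\Sigma_n\to0$.*

*(i) The exact posterior is consistent at every $x\in x_0+\mathcal R(\Omega_0^{1/2})$.*

*(ii) If $\Omega_0$ commutes with $K^*K$, $\alpha_n\to0$ and $\alpha_n^{-2}\operatorname{tr}\Sigma_n\to0$, the regularized posterior is consistent at every $x\in\mathcal X$.*

The set in (i) is meagre. Our question is whether an exact posterior can have the property in (ii).

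## 3. Construction of the prior

**Assumption 2.** *For every nonempty weakly compact set $D\subset\mathcal X$ with $0\notin D$,*
$$\sum_n\exp\Big(-\inf_{h\in D}\|h\|_n^2\Big)<\infty .$$

Since $\inf_D\|Kh\|>0$, this holds whenever $\|\Sigma_n\|\log n\to0$.

The prior will be discrete. Whenever a wrong atom could attract the posterior, we add competing atoms near the truth. The difficulty is that each new atom is itself wrong for other truths, and may differ from them only in coordinates that the data cannot yet see. We therefore use only atoms whose first coordinates reveal whether their tail can be large.

### 3.1 Marked points

Fix an orthonormal basis of $\mathcal X$. Let $P_\ell$ be the projection on the span $\mathcal X_\ell$ of its first $\ell$ vectors, and let $t_\ell(x)=\|x-P_\ell x\|$. Fix a sequence $(c_i)$ in $\bigcup_\ell\mathcal X_\ell$ that is dense in $\mathcal X$. For $1\le k\le\ell$ put $\rho_k=k^{-4}/25$ and $r_{k,\ell}=\rho_k(1+1/\ell)$, and define
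$$G_{k,\ell}=\{w:\ \text{for some }i,\ \|w-c_i\|=r_{k,\ell}\ \text{ and }\ \|w-c_j\|\ge r_{k,\ell}\text{ for all }j<i\}.$$
Ordering a cover and separating its members by shrinking gaps is the device of Stone (1948).

**Lemma 2.** *(i) Every segment of length greater than $2r_{k,\ell}$ meets $G_{k,\ell}$.*

*(ii) For every $x$ and $k$, and all large $\ell$, $\ \operatorname{dist}(P_\ell x,G_{k,\ell})\ge\rho_k/\ell+t_\ell(x)^2$.*

We call $z$ *marked at resolution $\ell$, with level $k$*, if $k\le \ell$ and
$$\operatorname{dist}(P_\ell z,G_{k,\ell})\le\frac{\rho_k}{2\ell},\qquad t_\ell(z)\le\frac2k,\qquad\|P_\ell z\|\le2\ell+1.\tag{3.1}$$
A marked point of high level has a small tail. One of low level has its projection near $G_{k,\ell}$, which by Lemma 2 (ii) eventually separates it from any given truth.

Put $\zeta=\zeta_{k,\ell}=\rho_k/(4\ell)$, and fix a finite $\zeta$-net of the ball $\{a\in\mathcal X_\ell:\|a\|\le4\ell\}$, contained in that ball. Let $\mathcal P_\ell$ be the finite set of triples $p=(k,a,b)$ such that $k\le\ell$, the points $a,b$ belong to this net, $\|a\|\le\ell$ and $\|b-a\|\ge k^{-3}$. To each $p$ we attach a set of truths and a set of rivals:
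$$C_p=\{x:\|P_\ell x-a\|\le\zeta,\ t_\ell(x)\le1/k\},\qquad Z_p=\{z:\|P_\ell z-b\|\le\zeta,\ t_\ell(z)\le2\}.$$

**Lemma 3.** *Let $E_0=\{0\}$, and for $j\ge1$ let $E_j$ be a finite set of points marked at resolution $j$. Let $x\in\mathcal X$ and $\varepsilon>0$. For all large $\ell$, every $z\in E_0\cup\dots\cup E_\ell$ with $\|z-x\|>\varepsilon$ lies in $Z_p$ for some $p\in\mathcal P_\ell$ such that $x\in C_p$.*

Next put
$$D_\ell=\{h:\|h\|\le9\ell,\ \|P_\ell h\|\ge\ell^{-3}/2\},\qquad\eta_{n,\ell}=\exp\Big(-\frac1{27\ell}\inf_{h\in D_\ell}\|h\|_n^2\Big).$$
Assumption 2, applied to a multiple of $D_\ell$, gives $\sum_n\eta_{n,\ell}<\infty$. The following lemma moves the truths onto marked points, and gains a factor $\eta_{n,\ell}^3$ in doing so.

**Lemma 4.** *For every $p\in\mathcal P_\ell$ and $n$ there is $v=v_{p,n}\in\mathcal X$ with the following property. For all $w\in C_p$ and $z\in Z_p$, the point $w+v$ is marked at resolution $\ell$, and almost surely*
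$$L_n(z)L_n(w)\le\eta_{n,\ell}^3\,L_n(z-v)L_n(w+v).\tag{3.2}$$

### 3.2 The weights

Let $N_\ell$ be the cardinality of $\mathcal P_\ell$. Choose integers $1\le n_0<n_1<\cdots$ successively so that, for all $\ell\ge1$,
$$N_\ell\sum_{n\ge n_{\ell-1}}\eta_{n,\ell}\le2^{-\ell-1},\qquad N_\ell\sum_{n\ge n_\ell}\eta_{n,\ell}\le\frac{m_\ell}{16},\tag{3.3}$$
where
$$m_\ell=4^{-\ell}n_{\ell-1}^{-2}\exp\Big(-\ell^2\max_{n\le n_{\ell-1}}\|A_n\|^2\Big).$$
We write $|\beta|$ for the total mass of a measure $\beta$.

**Lemma 5.** *Under Assumption 2, let $\nu_0$ be the unit mass at $0$. There are measures $\nu_\ell$, $\ell\ge1$, each carried by finitely many points marked at resolution $\ell$, with $|\nu_\ell|\le m_\ell$ and the following property. Put $\nu=\sum_{\ell\ge0}\nu_\ell$. For $p\in\mathcal P_\ell$ let $\beta_{p,n}$ be the restriction to $Z_p$ of*
$$\nu_\ell\ \text{ if } n_{\ell-1}\le n<n_\ell,\qquad\qquad\nu_0+\dots+\nu_\ell\ \text{ if } n_\ell\le n<n_{\ell+1}.$$
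*Then, for all these $n$ and all $x\in C_p$,*
$$\mathbb E_n^x\left[\frac{\int L_n\,d\beta_{p,n}}{\int L_n\,d\nu}\right]\le2\eta_{n,\ell}.\tag{3.4}$$

The weights come from a greedy procedure. It is a bounded relative of the reverse information projection (Li (1999); Larsson, Ramdas and Ruf (2025)), and resembles the covering argument that Ryabko (2017) uses for prediction. Comparing each distant atom with atoms near the truth, in place of testing, is an idea used by Hoffmann, Rousseau and Schmidt-Hieber (2015).

## 4. Asymptotic Analysis

**Theorem 1.** *Under Assumptions 1 and 2, the prior $\mu=\nu/|\nu|$ satisfies*
$$\sum_n\mathbb E_n^x\int_{\|z-x\|>\varepsilon}\|z-x\|^2\,\mu_n(dz)<\infty\qquad\text{for every }x\in\mathcal X\text{ and }\varepsilon>0.$$
*In particular $\mathcal C(\mu)=\mathcal X$. Whatever the joint law of the $U_n$, the posterior converges weakly to the point mass at $x$, and the posterior mean converges in norm to $x$, almost surely.*

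No source condition or link condition is needed, and the experiments need not be nested. The proof uses only the form (2.1) of the likelihood, with bounded $A_n$, and Assumption 2. It therefore also covers white noise, and operators or sampling designs that change with $n$.

The next theorem goes in the opposite direction. The noise is chosen first, and the prior may be tailored to it.

**Theorem 2.** *Let $K$ be injective and $\Sigma$ admissible. Let $\sigma_n>0$ satisfy $\sum_ne^{-c/\sigma_n}=\infty$ for some $c>0$. There are admissible operators $\Sigma_n\le\sigma_n\Sigma$ such that*

*(i) $\sigma_n\Sigma-\Sigma_n$ has rank one, and $\sigma_n^{-1}\Sigma_n\to\Sigma$ in trace norm;*

*(ii) $\mathcal C(\mu)$ is meagre for every prior $\mu$.*

If $\sigma_n\to0$, Proposition 1 (ii) applies to this noise. The regularized posterior is then consistent everywhere, and no exact posterior is.

Suppose moreover that $\Sigma^{-1/2}K$ is compact. Under the unperturbed noise $\sigma_n\Sigma$, formula (2.3) and dominated convergence show that any nondegenerate gaussian prior that is diagonal in the singular basis of $\Sigma^{-1/2}K$ is consistent everywhere. So an asymptotically negligible *reduction* of the noise defeats all priors. The use of category to describe such failures is due to Freedman (1965).

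The two theorems together give the threshold.

**Theorem 3.** *Let $K$ be injective, $\Sigma$ admissible and $\sigma_n>0$. The following statements are equivalent.*

*(i) $\sum_ne^{-c/\sigma_n}<\infty$ for every $c>0$.*

*(ii) For every admissible sequence with $\|\Sigma_n\|=O(\sigma_n)$, some prior has $\mathcal C(\mu)=\mathcal X$.*

*(iii) For every admissible sequence with $\Sigma_n\le\sigma_n\Sigma$, some prior has $\mathcal C(\mu)$ non-meagre.*

*If $\sigma_n$ is nonincreasing, (i) is equivalent to $\sigma_n\log n\to0$.*

The criterion does not involve the degree of ill-posedness. It is the Borel–Cantelli condition for independent $N(0,\sigma_n)$ variables to tend to zero almost surely.

### 4.1 Gaussian priors

The prior of Theorem 1 cannot in general be taken gaussian, however small the noise is.

**Theorem 4.** *Let $K$ be injective and let $\Sigma$ be admissible with $\Sigma^{-1/2}K$ compact.*

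*(i) For every sequence $\sigma_n>0$ there are admissible $\Sigma_n\le\sigma_n\Sigma$ such that $\mathcal C(\mu)$ is meagre for every gaussian prior $\mu$.*

*(ii) There are admissible $\Sigma_1\ge\Sigma_2\ge\cdots$ with $\operatorname{tr}\Sigma_n\to0$ such that $\mathcal C(\mu)$ is meagre for every gaussian prior $\mu$.*

With $\sigma_n=1/n$, part (i) gives a model at the usual statistical noise level in which a discrete prior is consistent everywhere and no conjugate prior is. In part (ii) each experiment is at least as informative as the previous one, but the speed of decay is not prescribed.

## Appendix A

### Proof of Lemma 1

We have $\Sigma'=BB^*$ with $B=\Sigma^{1/2}(\sigma^{-1}I+M)^{-1/2}$, and both $B$ and $B^*$ are injective. By polar decomposition, $\mathcal R(\Sigma'^{1/2})=\mathcal R(B)=\mathcal R(\Sigma^{1/2})$ and $\|\Sigma'^{-1/2}y\|=\|B^{-1}y\|$ on this range. Take $y=Kx=\Sigma^{1/2}Ax$. The bound $\Sigma'\le\sigma\Sigma$ holds because $M\ge0$. ∎

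### Proof of Proposition 1

Let
$$\bar V(\alpha)=\Omega_0-\Omega_0K^*(\alpha I+K\Omega_0K^*)^{-1}K\Omega_0=\Omega_0^{1/2}(I+\alpha^{-1}\Omega_0^{1/2}K^*K\Omega_0^{1/2})^{-1}\Omega_0^{1/2}.$$
Since $K\Omega_0^{1/2}$ is injective, $\operatorname{tr}\bar V(\alpha)\to0$ as $\alpha\to0$.

(i) We have $V_n\le\bar V(\|\Sigma_n\|)$, and $\|R_n\Omega_0^{1/2}\delta\|^2\le\|V_n\|\|\delta\|^2$ by (2.3). If $x=x_0+\Omega_0^{1/2}\delta$, then $\mathbb E_n^x\int\|z-x\|^2\mu_n(dz)\le(\|\delta\|^2+2)\operatorname{tr}V_n\to0$.

(ii) The regularized covariance is at most $\bar V(\alpha_n+\|\Sigma_n\|)$. As $\|\Gamma_n\|=O(\alpha_n^{-1})$, we have $\mathbb E\|\Gamma_nU_n\|^2\to0$. Deleting $\Sigma_n$ from $\Gamma_n$ changes it by $O(\|\Sigma_n\|\alpha_n^{-2})$ in norm. The bias is therefore $-\alpha_n(\alpha_nI+\Omega_0K^*K)^{-1}(x-x_0)+o(1)$. It tends to zero because $\Omega_0K^*K$ is self-adjoint, nonnegative and injective. ∎

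### Proof of Lemma 2

Write $r=r_{k,\ell}$ and $\rho=\rho_k$.

(i) Let $i$ be the first index such that the closed ball of center $c_i$ and radius $r$ meets the segment. The segment is not contained in this ball, so it meets the boundary. The meeting point lies outside all earlier balls, hence in $G_{k,\ell}$.

(ii) Let $i$ be the first index with $\|x-c_i\|\le\rho$. There is $d>0$ such that $\|x-c_j\|\ge\rho+d$ for all $j<i$. For large $\ell$ we have $c_i\in\mathcal X_\ell$, so that
$$\|P_\ell x-c_i\|\le\big(\rho^2-t_\ell(x)^2\big)^{1/2}\le\rho-t_\ell(x)^2,$$
because $2\rho\le1$. Let $w\in G_{k,\ell}$, and let $j$ be an index that witnesses this. If $j\ge i$, then $\|w-c_i\|\ge r$, and so $\|w-P_\ell x\|\ge\rho/\ell+t_\ell(x)^2$. If $j<i$, then $\|w-P_\ell x\|\ge d-t_\ell(x)-\rho/\ell$, which exceeds the required bound for large $\ell$. ∎

### Proof of Lemma 3

For large $\ell$, let $k=k(\ell)$ be the largest integer $k\le\ell$ with $t_\ell(x)\le1/k$. Then $k(\ell)\to\infty$. We first show that, for large $\ell$, every $z$ in the statement satisfies
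$$\|P_\ell(z-x)\|\ge2k^{-3}.\tag{A.1}$$
Fix an integer $k_0\ge8/\varepsilon$. Fix $j_0$ such that Lemma 2 (ii) holds at $x$ for all levels below $k_0$ and all resolutions $j\ge j_0$.

Suppose that $z\in E_j$ with $j_0\le j\le\ell$, and that $z$ has a level below $k_0$. By Lemma 2 (ii) and (3.1),
$$\|P_\ell(z-x)\|\ge\|P_j(z-x)\|\ge\frac{\rho_{k_0}}{2j}+t_j(x)^2\ge\frac{\rho_{k_0}}{2\ell}+t_\ell(x)^2 .$$
Either $k=\ell$, or $t_\ell(x)>1/(k+1)$. In both cases the right side exceeds $2k^{-3}$ for large $\ell$.

Every other $z$ either has a level at least $k_0$, or belongs to the finite set $\bigcup_{j<j_0}E_j$. For large $\ell$ all these points satisfy $t_\ell(z)\le\varepsilon/4$, and also $t_\ell(x)\le\varepsilon/4$. Then $\|P_\ell(z-x)\|\ge\varepsilon/2$. This proves (A.1).

By (3.1), each $z\in E_j$ has norm at most $2j+3$. It follows that $\|P_\ell z\|\le4\ell$ and $t_\ell(z)\le2$ whenever $j\le\ell$. Choose net points $a$ and $b$ within $\zeta_{k,\ell}$ of $P_\ell x$ and $P_\ell z$. For large $\ell$ we have $\|a\|\le\ell$, and $\|b-a\|\ge2k^{-3}-2\zeta_{k,\ell}\ge k^{-3}$. Thus $p=(k,a,b)$ has the required properties. ∎

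### Proof of Lemma 4

Let $p=(k,a,b)$. The segment $\{a+\theta(b-a):1/(6k)\le\theta\le1/(3k)\}$ has length at least $k^{-4}/6>4\rho_k\ge2r_{k,\ell}$. By Lemma 2 (i), we can fix $\theta$ in this range with $a+\theta(b-a)\in G_{k,\ell}$.

The set $Z_p-C_p$ is convex and weakly compact. Its elements satisfy $\|P_\ell h-(b-a)\|\le2\zeta$ and $t_\ell(h)\le3$, so it is contained in $D_\ell$. Let $h$ minimize $\|\cdot\|_n$ over this set, and put $v=\theta h$.

For $w\in C_p$, the point $P_\ell(w+v)$ is within $\zeta+2\theta\zeta\le\rho_k/(2\ell)$ of $a+\theta(b-a)$, whose norm is at most $2\ell$. Also $t_\ell(w+v)\le1/k+3\theta\le2/k$. Hence $w+v$ is marked.

By (2.1),
$$L_n(z)L_n(w)=L_n(z-v)L_n(w+v)\exp\{-\langle z-w-v,v\rangle_n\}.$$
Minimality of $h$ over a convex set gives $\langle z-w,h\rangle_n\ge\|h\|_n^2$. Therefore
$$\langle z-w-v,v\rangle_n\ge\theta(1-\theta)\|h\|_n^2\ge\frac{\|h\|_n^2}{9\ell},$$
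and (3.2) follows. ∎

### Proof of Lemma 5

Suppose that $\nu_0,\dots,\nu_{\ell-1}$ have been constructed. Their total mass is at most $2$. Call *task* a pair $s=(p,n)$ with $p\in\mathcal P_\ell$ and $n_{\ell-1}\le n<n_{\ell+1}$. There are finitely many tasks. Write $\eta_s=\eta_{n,\ell}$ and $v_s=v_{p,n}$.

*The procedure.* Each task carries a finitely supported measure $W_s$ on $C_p$. At the start $W_s$ is a single atom of mass $u>0$ at some $w_s\in C_p$, where $u$ times the number of tasks is at most $m_\ell/4$. At every moment we define
$$\nu_\ell=\sum_s\eta_s^3\,\big(W_s\text{ translated by }v_s\big),$$
and we define $\beta_s$ from it as in the statement. By Lemma 4, all atoms of $\nu_\ell$ are marked at resolution $\ell$. Put
$$B_s=\int L_n(z-v_s)\,\beta_s(dz),\qquad F_s=\int L_n(w)\,W_s(dw),\qquad\Phi_s=\mathbb E_n^0\Big[\frac{B_sF_s}{B_s+F_s}\Big].$$
Since the sets $C_p$ are bounded, we can fix $q>0$ such that $(q/u)e^{\|x-w_s\|_n^2}\le\eta_s^2/2$ for all tasks and all $x\in C_p$. As long as some task $s$ and some $x\in C_p$ satisfy
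$$\mathbb E_n^x\Big[\frac{B_s}{B_s+F_s}\Big]>\eta_s,\tag{A.2}$$
we add to $W_s$ an atom of mass $q$ at $x$.

*Termination.* The function $BF/(B+F)$ increases in both arguments, so a step decreases none of the $\Phi_s$. Consider the task that is served, drop its index, and write $L=L_n(x)$. As $F\ge uL_n(w_s)$,
$$\frac{B(F+qL)}{B+F+qL}-\frac{BF}{B+F}=\frac{qLB^2}{(B+F)(B+F+qL)}\ge qL\left[\Big(\frac B{B+F}\Big)^2-\frac{qL}{uL_n(w_s)}\right].$$
Take the expectation under $P_n^0$, and use (A.2), Jensen's inequality and the choice of $q$. The step raises $\Phi_s$ by at least $q\eta_s^2/2$. Hence, at every moment,
$$\tfrac12\eta_s^2(|W_s|-u)\le\Phi_s\le\mathbb E_n^0B_s=|\beta_s|.$$
Together with (3.3), this gives
$$|\nu_\ell|\le\frac{m_\ell}4+2\sum_s\eta_s|\beta_s|\le\frac{m_\ell}4+\frac{|\nu_\ell|}2+\frac{m_\ell}4 .$$
So $|\nu_\ell|\le m_\ell$ throughout. Each step adds at least $q\min_s\eta_s^3>0$ to $|\nu_\ell|$. The procedure therefore stops after finitely many steps, and (A.2) then fails for all $s$ and all $x\in C_p$.

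*The bound (3.4).* Let $\tilde B=\int L_n\,d\beta_s$ and $\tilde F=\eta_s^3\int L_n(w+v_s)W_s(dw)$. Each of them is at most $\int L_n\,d\nu$. Integrating (3.2) with respect to $\beta_s\otimes W_s$ gives $\tilde BF_s\le B_s\tilde F$. Therefore
$$\frac{\tilde B}{\int L_n\,d\nu}\le\min\Big(1,\frac{B_s}{F_s}\Big)\le\frac{2B_s}{B_s+F_s},$$
and (3.4) follows. ∎

### Proof of Theorem 1

Fix $x$ and $\varepsilon$. Let $\ell\ge\|x\|$ be so large that Lemma 3, applied to the supports of the $\nu_j$, holds at $\ell$ and $\ell+1$. Let $n_\ell\le n<n_{\ell+1}$. We split the expected posterior mass of $\{\|z-x\|>\varepsilon\}$ according to the components of $\nu$.

By Lemma 3 and (3.4) at resolution $\ell$, the measure $\nu_0+\dots+\nu_\ell$ contributes at most $2N_\ell\eta_{n,\ell}$. By the same results at resolution $\ell+1$, the measure $\nu_{\ell+1}$ contributes at most $2N_{\ell+1}\eta_{n,\ell+1}$.

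Let $j\ge\ell+2$, so that $n<n_{j-1}$. Since $\int L_n\,d\nu\ge L_n(0)=1$, the posterior share of $\nu_j$ is at most $\phi=\min(1,\int L_n\,d\nu_j)$. We have $\mathbb E_n^0\phi\le m_j$, so (2.2) gives
$$\mathbb E_n^x\phi\le\big(m_je^{\|x\|_n^2}\big)^{1/2}\le2^{-j}/n_{j-1}.$$

On the support of $\nu_0+\dots+\nu_j$ we have $\|z-x\|^2\le\Lambda_j:=(2j+3+\|x\|)^2$. Hence the $n$th term of the series in the theorem is at most
$$2\Lambda_\ell N_\ell\eta_{n,\ell}+2\Lambda_{\ell+1}N_{\ell+1}\eta_{n,\ell+1}+\sum_{j:\,n<n_{j-1}}\Lambda_j2^{-j}/n_{j-1}.$$
By (3.3), the sum of these bounds over $n$ is at most $2\sum_j\Lambda_j2^{-j}<\infty$. The finitely many initial terms are finite, by the bound on $\mathbb E_n^x\phi$ for large $j$. It follows that $\int\|z-x\|^2\mu_n(dz)\to0$ almost surely, which gives the remaining assertions. ∎

### Proof of Theorem 2

*The noise.* The operator $A=\Sigma^{-1/2}K$ is injective, so $\mathcal R(A^*)$ is dense. Choose an orthonormal sequence $e,v_1,v_2,\dots$ in $\mathcal R(A^*)$. Choose $b_n\in(0,1]$ tending to zero so slowly that
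$$\sum_nb_n^2\exp(-c/\sigma_n)=\infty.\tag{A.3}$$
Put $g_n=v_n+b_ne$, and take $y_n$ in the closure of $\mathcal R(A)$ with $A^*y_n=ng_n$. Lemma 1 gives $\Sigma_n\le\sigma_n\Sigma$ with
$$\|x\|_n^2=\sigma_n^{-1}\|Ax\|^2+n^2\langle g_n,x\rangle^2 .$$
Let $\bar y_n=y_n/\|y_n\|$. Then $\Sigma-\sigma_n^{-1}\Sigma_n$ equals $\Sigma^{1/2}\bar y_n\otimes\Sigma^{1/2}\bar y_n$ times a number in $(0,1)$. For every $z$ we have $|\langle\bar y_n,Az\rangle|\le\|A\||\langle g_n,z\rangle|\to0$. So $\bar y_n\to0$ weakly, and $\|\Sigma^{1/2}\bar y_n\|\to0$ by compactness. This proves (i).

*A ball of uniform accuracy.* Suppose that $\mathcal C(\mu)$ is not meagre. The functions
$$\lambda_n(x)=\mathbb E_n^x\int\min(1,\|w-x\|)\,\mu_n(dw)$$
are continuous, because $x\mapsto P_n^x$ is continuous in total variation. The set $\mathcal C(\mu)=\{\lambda_n\to0\}$ is thus Borel, so it is comeagre in some open ball $O=B(x_0,4\delta)$. Shrinking the ball, we may assume that $\delta\le1$ and $2\delta^2\|A\|^2\le c$. Every nonempty open subset of $O$ contains a point of consistency, and hence has positive prior mass.

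The closed sets $\{x:\lambda_n(x)\le\delta/8\text{ for all }n\ge m\}$, $m\ge1$, cover $\mathcal C(\mu)$. By Baire's theorem, one of them contains a ball $B(x_1,2r)\subset B(x_0,\delta)$. By Markov's inequality, for all large $n$,
$$\mathbb E_n^x\,\mu_n\{w:\|w-x\|\le\delta/4\}\ge\tfrac12\qquad\text{for all }x\in B(x_1,2r).\tag{A.4}$$

*A lower bound.* Let $G=B(x_1+\delta e,r)\subset O$, so that $\mu(G)>0$. Put $h_n=\delta(b_nv_n-e)$. Then $\langle g_n,h_n\rangle=0$, and so $\|h_n\|_n^2\le c/\sigma_n$. For large $n$ we have $G+h_n\subset B(x_1,2r)$. By (2.2) and (A.4),
$$\mathbb E_n^z\,\mu_n\{w:\|w-z-h_n\|\le\delta/4\}\ge\tfrac14\exp(-c/\sigma_n)\qquad\text{for all }z\in G.$$
Any such $w$ lies in $O$ and satisfies $|\langle e,w-z\rangle|\ge3\delta/4$.

Now draw $z$ from $\mu$, then $\hat Y_n$ from $P_n^z$, then $w$ from $\mu_n$. Writing $\mathbb E$ for this joint expectation, we obtain, for large $n$,
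$$\mathbb E\big[\langle e,w-z\rangle^2;\ w,z\in O\big]\ge\frac{\delta^2}8\,\mu(G)\exp(-c/\sigma_n).\tag{A.5}$$

*An upper bound.* The pairs $(z,\hat Y_n)$ and $(w,\hat Y_n)$ have the same law. Since $|\langle g_n,x\rangle|\le\|A_nx\|/n$ for all $x$, we can write $g_n=A_n^*y$ with $\|y\|\le1/n$. The measurable linear statistic $S=\langle\Sigma_n^{-1/2}\hat Y_n,y\rangle$ has law $N(\langle g_n,z\rangle,\|y\|^2)$ under $P_n^z$. Both $\langle g_n,z\rangle$ and $\langle g_n,w\rangle$ are thus within $1/n$ of $S$ in $L^2$, and $\mathbb E\langle g_n,w-z\rangle^2\le4/n^2$. As $b_ne=g_n-v_n$,
$$b_n^2\,\mathbb E\big[\langle e,w-z\rangle^2;\ w,z\in O\big]\le\frac8{n^2}+8\int_O\langle v_n,z\rangle^2\mu(dz).$$
The right side is summable, by Bessel's inequality and boundedness of $O$. This contradicts (A.3) and (A.5). ∎

### Proof of Theorem 3

Under (i), the bound $\|h\|_n^2\ge\|Kh\|^2/\|\Sigma_n\|$ gives Assumption 2 for every sequence in (ii), and Theorem 1 applies. Statement (ii) implies (iii) by Baire's theorem, and (iii) implies (i) by Theorem 2.

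Clearly $\sigma_n\log n\to0$ implies (i). Conversely, if $\sigma_n$ is nonincreasing and (i) holds, then $ne^{-c/\sigma_n}\to0$. So $\sigma_n\log n\le c$ for large $n$, for every $c>0$. ∎

### Proof of Theorem 4

Let $A=\Sigma^{-1/2}K$. Let $(e_j)$ be an orthonormal eigenbasis of $A^*A$, with eigenvalues $a_j^2\downarrow0$, and put $e=e_1$. Finite combinations of the $e_j$ lie in $\mathcal R(A^*)$, so Lemma 1 realizes all the norms $\|\cdot\|_n$ defined below.

We begin with a remark valid for any admissible noise. Suppose that $\mu=\mathcal{GP}(x_0,\Omega_0)$ is consistent on a non-meagre set. Under $P_n^x$, a posterior draw minus $x$ is symmetric about $-R_n(x-x_0)$. Its norm is thus at least $\|R_n(x-x_0)\|$ with probability at least $1/2$. Hence $R_n(x-x_0)\to0$ on a non-meagre set. By the Banach–Steinhaus theorem, there is $C\ge1$ such that
$$\sup_n\|R_n\|\le C\qquad\text{and}\qquad R_n\to0\text{ strongly}.\tag{A.6}$$
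If $\Omega_0f=0$ then $R_n^*f=f$, so $\Omega_0$ must be injective. In each part we show that (A.6) contradicts $\operatorname{tr}\Omega_0<\infty$.

**(i)** *The noise.* Divide the integers into consecutive blocks. If block $k$ starts at $m$, put $s=1+1/\sigma_m+1/\sigma_{m+1}$ and $N=\lceil k^5s\rceil$, and give the block $N+2$ indices. Let $\sigma$ be the least $\sigma_n$ in the block.

Choose distinct basis vectors $u,v_1,\dots,v_N$, different from $e$, with eigenvalues at most $\sigma$. Choose $J$ such that $F=\operatorname{span}(e_1,\dots,e_J)$ contains them and $a_{J+1}^2\le\sigma/k$. Let $P_F$ be the projection on $F$, and let $\tau=\max(N,ka_1^2/\sigma)$. As $n$ runs through the block, let $h_n$ run through
$$e,\qquad e+u/k,\qquad u+v_1/k,\ \dots,\ u+v_N/k,$$
and set
$$\|x\|_n^2=\sigma_n^{-1}\|Ax\|^2+\tau\operatorname{dist}(P_Fx,\mathbb Rh_n)^2 .$$

*A propagation inequality.* Assume (A.6). Let $H=\mathcal R(\Omega_0^{1/2})$, with $\|z\|_H=\|\Omega_0^{-1/2}z\|$, and take $k\ge\max(4C,\|\Omega_0\|)$. For $f\in F$ define
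$$Q(f)=\min_{z\in H}\big\{\|z\|_H^2+\tau\|P_F(z-f)\|^2\big\}.$$
Then $Q^{1/2}$ is a seminorm. We claim that, for $n$ in the block,
$$f\in F,\ \ \|f-h_n\|\le\frac1{2C}\quad\Longrightarrow\quad Q(h_n)\le32\,Q(f)+16\,\sigma_n^{-1}\|Ah_n\|^2.\tag{A.7}$$

Let $z_f$ attain $Q(f)$. By the choice of $J$ and $\tau$,
$$\|A(z_f-f)\|^2\le a_1^2\|P_F(z_f-f)\|^2+a_{J+1}^2\|\Omega_0\|\|z_f\|_H^2\le\sigma Q(f).$$
Put $x=f-h_n$. By (2.3), the point $\hat z=x-R_nx$ minimizes $\|z\|_H^2+\|z-x\|_n^2$ over $H$. Trying $z=z_f$ shows that the minimum $\mathcal M$ is at most $3Q(f)+2\sigma_n^{-1}\|Ah_n\|^2$.

Let $\kappa h_n$ be the orthogonal projection of $\hat z-x$ on $\mathbb Rh_n$. Since $\|\hat z-x\|\le C\|x\|\le1/2$ and $\|h_n\|\ge1$, we have $|\kappa|\le1/2$. Trying $z=\hat z$ in the definition of $Q$ gives $Q(x+\kappa h_n)\le\mathcal M$. As $x+\kappa h_n=f-(1-\kappa)h_n$, we get $\frac12Q(h_n)^{1/2}\le\mathcal M^{1/2}+Q(f)^{1/2}$. This proves (A.7).

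*Conclusion.* Since $H$ is dense, fix $z_0\in H$ with $\|z_0-e\|\le1/(4C)$. Apply (A.7) at the first two indices of the block with $f=P_Fz_0$, for which $Q(f)\le\|z_0\|_H^2$. Then $Q(e)$ and $Q(e+u/k)$ are $O(s)$, with constants independent of $k$. Hence $Q(u)=O(k^2s)$.

Apply (A.7) with $f=u$ at the remaining indices, where $\|Ah_n\|^2\le2\sigma$. This gives $Q(v_i)\le C'k^4s$ for all $i$, with $C'$ independent of $k$.

For $z\in H$ we have $1=\langle v_i,z\rangle+\langle v_i,P_F(v_i-z)\rangle$. The Cauchy–Schwarz inequality then yields $1\le Q(v_i)\big(\langle\Omega_0v_i,v_i\rangle+1/\tau\big)$. Summing over $i$,
$$\operatorname{tr}\Omega_0+1\ge\frac N{C'k^4s}\ge\frac k{C'},$$
which is false for large $k$.

**(ii)** *The noise.* Block $k$ now has $2^J$ indices $s=0,\dots,2^J-1$, where $J=k^6$. For $1\le j\le J$ put $\tau_j=2^jk^3$ and $\gamma_j=2^{-j}k^{-9/2}$, so that $\sum_j2^j\tau_j\gamma_j^2=1$. Layer $j$ consists of $2^j$ basis vectors $v_{j,i}$, $0\le i<2^j$, different from $e$ and not used before. Consider the quadratic form
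$$\sum_{j}\tau_j\sum_i\big[\langle x,v_{j,i}\rangle^2+\langle x,v_{j,i}+\gamma_je\rangle^2+\langle x,v_{j,i}-\gamma_je\rangle^2\big].\tag{A.8}$$
Let $i_j(s)=\lfloor s2^{j-J}\rfloor$. At index $s$, keep all the first terms of (A.8), the second terms with $i\le i_j(s)$, and the third terms with $i<i_j(s)$. Define $\|x\|_n^2$ as the sum of the kept terms, the complete forms (A.8) of all earlier blocks, and $k\|Ax\|^2$. Terms are only ever added. So Lemma 1 gives a decreasing sequence, with $\Sigma_n\le\Sigma/k$ in block $k$.

Write $v_j=v_{j,i_j(s)}$ and $g_j=v_j+\gamma_je$. The cross products of matching second and third terms cancel. Hence
$$T_n=\Delta+\sum_j\tau_j\,g_j\otimes g_j,$$
where $\Delta$ is diagonal in the eigenbasis. Its entry at $e$ is some $d_0\le k(a_1^2+2)$. Its entries on layer $j$ are at least $\tau_j$. For large $k$, its entry $d_j$ at $v_j$ is at most $2\tau_j$.

*The vector $V_ne$.* Assume (A.6), and put $h=V_ne$, $\varphi=R_n^*e$ and $y=\langle h,e\rangle\ge0$. By (2.3) and (A.6),
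$$h=\Omega_0\varphi,\qquad T_nh=e-\varphi,\qquad\|\varphi\|\le C,\qquad\langle\varphi,e\rangle\to0 .$$
Let $\Pi_j$ be the projection on the span of layer $j$. Reading the equation $T_nh=e-\varphi$ on that layer, we get
$$\Big\|\Pi_jh+\frac{\tau_j\gamma_jy}{d_j+\tau_j}\,v_j\Big\|\le\frac{\|\Pi_j\varphi\|}{\tau_j},\qquad\langle g_j,h\rangle=\frac{d_j\gamma_jy-\langle\varphi,v_j\rangle}{d_j+\tau_j}.\tag{A.9}$$
Reading it along $e$, we get
$$1-\langle\varphi,e\rangle=d_0y+\sum_j\tau_j\gamma_j\langle g_j,h\rangle\le(d_0+1)y+Ck^{-9/2}.$$
So there is $c_1>0$ such that $y\ge c_1/k$ throughout block $k$, for all large $k$.

*Conclusion.* Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega_0$. Let $\Pi_j'$ project on the vectors in the span of layer $j$ that are orthogonal to the first $2^{j-1}$ eigenvectors of $\Omega_0$. Its rank is at least $2^{j-1}$, and $\|\Pi_j'h\|=\|\Pi_j'\Omega_0\varphi\|\le C\omega_{2^{j-1}}$. By (A.9),
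$$\frac{c_1\gamma_j}{3k}\,\|\Pi_j'v_j\|\le C\omega_{2^{j-1}}+\frac{\|\Pi_j\varphi\|}{\tau_j}.$$
Multiply by $2^j$ and sum over $j\le J$. Since $\sum_j2^j\omega_{2^{j-1}}\le4\operatorname{tr}\Omega_0$ and $\sum_j\|\Pi_j\varphi\|\le C\sqrt J=Ck^3$,
$$\frac{c_1}3\,k^{-11/2}\sum_{j\le J}\|\Pi_j'v_j\|\le4C\operatorname{tr}\Omega_0+C .$$
Finally, average over $s$. The vector $v_j$ runs uniformly through layer $j$, so the average of $\|\Pi_j'v_j\|\ge\|\Pi_j'v_j\|^2$ is at least $1/2$. The left side thus averages at least $c_1k^{1/2}/6$, which is a contradiction for large $k$. ∎
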